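# Tight Bounds for Bisection Strategies over Factorized Version Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In factorized active learning, the user labels each selected point in $K$ independent subspaces, and the learner seeks a point that bisects all $K$ version spaces at once. The known guarantees for the greedy and squared-loss strategies of Di Palma, Diao, and Liu grow at least linearly with $K$. We determine the worst-case approximation ratio of both strategies, for the expected number of queries needed to identify all subspatial labels. With uniform priors over at most $n$ hypotheses per subspace, $n$ large and $2\le K\le n$, the ratio has order

$$\sum_{k=1}^{K}\frac{\log n}{k\log\left(2+\frac{\log n}{k}\right)}.$$

This is $\Theta(\log n\log K)$ once $K\ge(\log n)^{1+\varepsilon}$. The lower bound holds for every strategy that maximizes a symmetric, strictly increasing function of the $K$ cut sizes, under any tie-breaking. It uses finite hypothesis classes and a pool of at most $n^{3K}$ points. We also show that, in the same setting, weighting each subspace by a power of its remaining volume beats this bound whenever $K\to\infty$.

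**Keywords:** active learning, version space, factorization, generalized binary search, lower bounds

## 1. Introduction

A user who labels a data instance often answers several smaller questions along the way. Di Palma et al. (2020) exploit this by keeping one version space for each of $K$ questions, or *subspaces*. Their algorithm computes how evenly each unlabeled point cuts each version space, and a *selection strategy* combines these $K$ numbers into a score.

Suppose every hypothesis has prior mass at least $1/n$ in its subspace, and let $L=\log n$. Their Theorems 23 and 25 bound the approximation ratio by $O(K^2L^2)$ for the greedy strategy and by $O(K^3L^2)$ for the squared-loss strategy. General results on decision trees improve the first bound to $O(KL)$. Two questions remain: what is the true dependence on $K$, and would another way of combining the cuts do better?

Both answers are expressed by the quantity

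$$R(K,n)=\sum_{k=1}^{K}\frac{L}{k\log(2+L/k)}. \tag{1}$$

Summing over dyadic ranges of $k$ gives, for fixed $\varepsilon>0$:

| Number of subspaces | Order of $R(K,n)$ |
|---|---|
| $K\le L^{1-\varepsilon}$ | $L\log(2K)/\log L$ |
| $K=\Theta(L)$ | $L\log\log L$ |
| $K\ge L^{1+\varepsilon}$ | $L\log K$ |

Our contributions are the following:

1. *A lower bound for symmetric bisection* (Section 4): For large $n$ and $2\le K\le n$, we construct one instance with uniform priors on which every *undominated* strategy has ratio $\Omega(R(K,n))$. A strategy is undominated if it never selects a point whose sorted cuts are beaten, coordinate by coordinate, by those of another point. The instance uses finite classes built for the purpose and at most $n^{3K}$ points.

2. *Matching upper bounds* (Section 5): The greedy and squared-loss strategies have ratio $O(R(K,n))$ under uniform priors and $O(L\log 2K)$ under arbitrary priors. Their dependence on $K$ is therefore logarithmic. Under uniform priors, in the range above, both are optimal among undominated strategies up to a constant.

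3. *A strategy that beats the lower bound* (Section 6): Under uniform priors, a volume-weighted squared loss has ratio $O(L/\log(2+L/K)+\log 2K)$. For $K=n$ this is $O(\log n)$, while every undominated strategy has ratio $\Omega(\log^2n)$.

All proofs are given in Appendix A.

## 2. Related Work

We review the results closest to ours and identify the ideas that we borrow.

**Generalized Binary Search.** For one hypothesis class, logarithmic guarantees for bisection go back to Kosaraju et al. (1999) and Dasgupta (2005).

- *Many-valued labels* (Guillory and Bilmes, 2009): The greedy rule has ratio $O(\log(1/p_{\min}))$, where $p_{\min}$ is the least prior mass. On a product space this gives $O(KL)$. Recent general algorithms, such as that of Szyfelbein (2026), give the same order.
- *Uniform priors* (Li et al., 2020): For $K=1$, the ratio of bisection is $\Theta(L/\log L)$. This is the first term of (1). Their upper bound, applied to a product space, remains linear in $K$.

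Our construction extends the grid examples of Dasgupta and of Li et al., in which slightly more balanced queries distract the learner from a quick solution. The pair counting in Lemma 9 follows Dasgupta, and the use of entropy to account for unbalanced cuts follows Li et al.

**Covering Problems.** With two hypotheses per subspace, the problem is set cover, where the greedy algorithm loses a factor $\Omega(\log K)$ (Johnson, 1974). Earlier examples thus give the *sum* $\Omega(L/\log L+\log K)$. We show that the two losses multiply, and that the saving of $\log L$ disappears for large $K$.

Al-Thani et al. (2022) prove a logarithmic guarantee for adaptive submodular cover (Golovin and Krause, 2011). Under uniform priors, applying it to the total number of eliminated hypotheses gives ratio $O(L+\log K)$ for a rule that weights subspaces by their size. Section 6 refines this idea. The doubling argument in Lemma 10 is adapted from Im et al. (2016).

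## 3. Bisection over a Factorized Version Space

In this section we fix the model and the class of strategies. Logarithms are in base two, except for $\ln$.

### 3.1 Problem Overview

An *instance* consists of a finite pool $\mathcal X$ and, for each $k\le K$, a class $\mathcal H^k$ of distinct binary labelings of $\mathcal X$ with a prior $\pi^k$. The target $H=(h^1,\dots,h^K)$ is drawn from $\pi^1\times\dots\times\pi^K$. Querying $x$ reveals its label in every subspace.

The version space $\mathcal V^k$ contains the hypotheses of $\mathcal H^k$ consistent with the labels so far. Subspace $k$ is *solved* when $|\mathcal V^k|=1$. The *cost* of a strategy is its expected number of queries until all subspaces are solved, and $OPT$ is the least cost. We assume that some class has at least two hypotheses.

**Definition 1 (Order)** *An instance has order $n$ if $\pi^k(h)\ge1/n$ for all $k$ and $h\in\mathcal H^k$. It is uniform if every $\pi^k$ is uniform. We write $L=\log n$.*

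Let $p^k_{x,\pm}$ be the posterior probabilities of the two labels of $x$ in subspace $k$. We call $q^k_x=\min(p^k_{x,+},p^k_{x,-})$ the *cut* of $x$, and set $g^k_x=2q^k_x(1-q^k_x)$. The two strategies of Di Palma et al. (2020) are

$$\text{greedy: }\ \arg\max_x\ 1-\prod_k(1-g^k_x),\qquad\quad \text{squared loss: }\ \arg\max_x\ \sum_kg^k_x .$$

### 3.2 Undominated Strategies

**Definition 2 (Undominated strategy)** *A point $x'$ dominates $x$ if, for some permutation $\sigma$, we have $q^k_x\le q^{\sigma(k)}_{x'}$ for all $k$, with at least one strict inequality. A strategy is undominated if it never selects a point that is currently dominated.*

Maximizing any symmetric, strictly increasing function of $(q^1_x,\dots,q^K_x)$ gives an undominated strategy, however ties are broken. Examples are the two strategies above, maximizing the information gain, and minimizing the mass of the likeliest answer. The definition also allows randomization, memory, and arbitrary look-ahead among undominated points.

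## 4. A Lower Bound for Undominated Strategies

Our main result is the following.

**Theorem 3 (Lower bound)** *There are constants $c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $2\le K\le n$, there is a uniform instance of order $n$, with $K$ subspaces and at most $n^{3K}$ points, on which $OPT=O(L)$ and every undominated strategy has cost at least $c\,R(K,n)\cdot OPT$.*

The pool will contain *shortcuts*, which solve all subspaces in parallel, and *decoys*, which work on a few subspaces at a time. A decoy also makes small cuts in the subspaces that it neglects. These cuts are large enough to dominate the shortcuts, but too small to solve those subspaces.

### 4.1 The Hypothesis Classes

Let $\ell$ be the largest power of two with $2\ell\le L$.

**Assumption for this section:** $\ell$ is sufficiently large and $2\le K\le2^{\ell/100}$. Larger $K$ is handled by padding in Appendix A.5.

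For $k\ge1$, define

$$C_k=3+\lceil \ell/k\rceil,\qquad s_k=\lceil k/\ell\rceil,\qquad \rho_k=\frac{k}{k+\ell},\qquad D_k=\Big\lfloor\frac{\ell}{\log C_k}\Big\rfloor,\qquad \tau_k=\frac{2\ell C_k}{\log C_k}.$$

The sequences $C_k$ and $\tau_k$ are non-increasing, and $1\le\rho_kC_k\le4$.

A hypothesis in subspace $k$ consists of a *word* in $W_k=[C_k]^{D_k}$ and a *tag* in $U=[2^\ell]$. Thus $\mathcal H^k=W_k\times U$ has at most $n$ elements, and we give it the uniform prior. A data point is a tuple $(x^1,\dots,x^K)$ of sets $x^k\subseteq\mathcal H^k$. Its label in subspace $k$ is positive exactly when $h^k\in x^k$.

### 4.2 Masks

The small cuts will have sizes close to

$$\nu(j,k)=\eta\,\rho_k\Big(1+\frac{j-k}{s_k}\Big)^{-4},\qquad 1\le k<j\le K,\quad \eta=2^{-19}.$$

Let $\delta=1/(4K^2)$ and $M=\lceil K\tau_1\rceil+1$.

**Lemma 4** *There are sets $Z_{k,j,t}\subseteq U$, for $k<j\le K$ and $t\le M$, with the following property. Fix $k$, and let $A$ be a cell, meaning an intersection of some of the sets $Z_{k,\cdot,\cdot}$ or their complements. If $|A|\ge2^{\ell/2}$, then every $Z_{k,j,t}$ not used in this intersection satisfies*

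$$(1-\delta)\,\nu(j,k)\le\frac{|Z_{k,j,t}\cap A|}{|A|}\le(1+\delta)\,\nu(j,k).$$

We call $W_k\times Z_{k,j,t}$ a *mask of level $j$*.

### 4.3 The Pool

We use two more families of subsets of $\mathcal H^k$.

- A *focus set* is either the set of hypotheses whose word begins with a given nonempty string, or a set $\{w\}\times J$ with $w\in W_k$ and $J$ an interval of $U$.
- A *probe* is a set $I\times J$, where $J$ is an interval of $U$ and $I$ is an interval in the lexicographic list of the words ending in a given letter. Its *weight* is $|I|/|W_k|$. The empty set is a probe of weight zero.

The pool consists of all points of the following two kinds.

- A *decoy of level $j\in\{2,\dots,K\}$* has a mask of level $j$ in every subspace $k<j$. It has focus sets in at most $s_j$ of the subspaces $k\ge j$, and the empty set elsewhere.
- A *shortcut* has a probe in every subspace. Its weights $\alpha_1,\dots,\alpha_K$ must satisfy, for all $1\le d<j\le K$,

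$$\text{the $d$-th largest of }\alpha_1,\dots,\alpha_{j-1}\text{ is at most }\tfrac12\nu(j,j-d). \tag{2}$$

**Lemma 5** *Every target can be identified with $O(\ell)$ shortcuts. In particular, distinct hypotheses label the pool differently.*

### 4.4 The Behavior of an Undominated Strategy

We now describe the states through which an undominated strategy passes.

**Definition 6 (Regular state)** *A state is regular at level $j\in\{2,\dots,K\}$ if fewer than $M$ queries have been made and the following hold.*

1. *Every subspace $k<j$ is **waiting**: $\mathcal V^k=W_k\times A_k$, where $A_k$ is the cell defined by the masks queried in it, and $|A_k|\ge2^{\ell/2}$.*
2. *Every subspace $k\ge j$ is solved or **active**. An active subspace has one of two forms:*
   - *$\mathcal V^k=\{u\}\times F\times[C_k]^b\times A_k$, where $u$ is a known prefix, $F\subseteq[C_k]$ has at least two letters, $b\ge0$, and $A_k$ is a cell of size at least $2^{\ell/2}$;*
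   - *its word is known and at least two tags remain.*
3. *The number $a$ of active subspaces satisfies $s_{j-1}\le a\le s_j$.*

**Lemma 7** *In a regular state at level $j$, every undominated point is a decoy of level $j$. In each active subspace of the first form, it tests whether the first unknown letter equals one particular element of $F$. In each active subspace of the second form, it splits the remaining tags as evenly as possible.*

We follow a run with the following bookkeeping. Initially $j=K$ and only subspace $K$ is active. Before each query, while $j>2$ and $a<s_{j-1}$, we declare subspace $j-1$ active and decrease $j$ by one. After a query, we stop with *failure* if a waiting subspace has $|A_k|<2^{\ell/2}$. Otherwise, we stop with *completion* if subspaces $2,\dots,K$ are all solved.

By induction, the state is regular at every query before we stop. Indeed, Lemma 7 preserves the forms of the version spaces, and the bookkeeping restores condition 3. Subspace $k$ stays active for at most $D_k(C_k-1)+\ell\le\tau_k$ queries, so at most $K\tau_1<M$ queries are made.

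**Lemma 8** *For every undominated strategy, the probability of failure is at most $1/4$.*

Subspace $k$ typically needs about $\ell C_k/\log C_k$ queries, and each of them serves at most $s_k$ active subspaces. Adding these contributions gives Theorem 3.

## 5. Matching Upper Bounds

In this section we analyze the greedy and squared-loss strategies. Fix an optimal decision tree, and let $Q$ be its number of queries on the target, so that $\mathbb E[Q]=OPT$. For a labeled set $\mathcal L$ with posteriors $\mu^k$, define

$$\beta_r=\mathbb P(Q\le r\mid\mathcal L),\qquad e_k=1-\max_h\mu^k(h).$$

The first lemma uses the independence of the subspaces to find one point that makes progress on their sum.

**Lemma 9** *For every labeled set, every $r>0$, and all weights $\omega_k\ge0$,*

$$\max_x\sum_k\omega_kg^k_x\ \ge\ \frac{\beta_r}{r}\sum_k\omega_ke_k .$$

The second lemma turns such progress into a bound on the cost.

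**Lemma 10** *Let $\Psi$ be a function of the labeled set with values in $[0,B]$, where $B\ge1$. Suppose that each query of a strategy decreases $\Psi$ by at least $\beta_r/r$ in conditional expectation, for every $r\ge OPT$. Then the strategy has cost at most $50B\cdot OPT$.*

**Theorem 11 (Upper bounds)** *On instances of order $n$, the greedy and squared-loss strategies have cost at most $O(L\log2K)\cdot OPT$. On uniform instances of order $n$, they have cost at most $800\,R(K,n)\cdot OPT$.*

Together with Theorem 3, this gives:

**Corollary 12** *Let $n\ge n_0$ and $2\le K\le n$. Over uniform instances of order $n$, both strategies have worst-case ratio $\Theta(R(K,n))$, and no undominated strategy does better by more than a constant factor. If also $K\ge L^{1+\varepsilon}$ for a fixed $\varepsilon>0$, the same holds over all instances of order $n$, with ratio $\Theta(L\log K)$.*

## 6. A Volume-Weighted Strategy

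Cuts do not tell a symmetric score which subspaces have been neglected. The volume $\pi^k(\mathcal V^k)$ does, and it needs no further sampling: it is the product of the probabilities of the labels observed so far. We therefore consider the strategy

$$\arg\max_x\ \sum_k\pi^k(\mathcal V^k)^{\theta}\,g^k_x,\qquad \theta=\frac1{\log(2+L/K)}. \tag{3}$$

**Theorem 13** *On a uniform instance whose largest class has $n$ hypotheses, strategy (3) has cost at most*

$$O\Big(\frac{L}{\log(2+L/K)}+\log2K\Big)\cdot OPT .$$

*This factor is $o(R(K,n))$ whenever $K\to\infty$ with $K\le n$.*

## 7. Conclusion

Under uniform priors, for large $n$ and $2\le K\le n$, the guarantees for the factorized greedy and squared-loss strategies improve to $\Theta(R(K,n))$ and no further. No other undominated strategy improves this order, while a volume-weighted strategy does.

The lower bound is asymptotic, and we have not optimized its constants. It remains open whether it persists for kernel classifiers, or for pools of size polynomial in $n$ and $K$. The product-loss strategy of Di Palma et al. aims only at the final labels and is outside the scope of our results.

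## Appendix A. Proofs

### A.1 Proof of Lemma 4

Put each tag in $Z_{k,j,t}$ independently with probability $\nu(j,k)\ge\eta/((\ell+1)K^4)$. Fix the description of a cell and one further set, and condition on the sets that define the cell. If the cell has at least $2^{\ell/2}$ elements, the Chernoff bound shows that the estimate fails with probability at most

$$2\exp\big(-\delta^2\nu(j,k)2^{\ell/2}/3\big)\le2\exp(-2^{\ell/3}).$$

There are at most $K\cdot3^{KM}\cdot KM$ choices, and $KM\le2^{\ell/10}$ for large $\ell$. A union bound finishes the proof. ■

### A.2 Proof of Lemma 5

**A sufficient condition for (2).** If $d\le j/2$, then $\rho_{j-d}\ge\rho_j/2$ and $s_{j-d}\ge s_j/2$. Hence

$$\nu(j,j-d)\ge\tfrac{\eta}{32}\,\rho_j(1+d/s_j)^{-4}.$$

Consider a tuple of probes whose nonempty components all have indices of the same parity. For a given $j$, list those indices below $j$ as $k_1>k_2>\cdots$. There are at most $j/2$ of them. The tuple is a shortcut provided that, for all $j$ and $d$,

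$$\alpha_{k_d}\,(1+d/s_j)^4\le\tfrac{\eta}{64}\,\rho_j. \tag{4}$$

Indeed, the bound that (4) places on $\alpha_{k_d}$ decreases with $d$, so it also bounds the $d$-th largest weight. Set $\gamma=2^{-16}\eta$, so that $648\gamma\le\eta/64$. Since $|W_k|\ge2^\ell/C_k$, for large $\ell$ we have

$$1/|W_k|\le\gamma\rho_k2^{-\ell/2}. \tag{5}$$

**First phase.** Split the words ending in each letter into intervals of $\lfloor\gamma\rho_k|W_k|\rfloor$ words, with possibly one shorter interval. This gives at most $C_k+2/(\gamma\rho_k)\le3/(\gamma\rho_k)$ intervals in subspace $k$.

Let $m_k=\min(\ell,2^{\lfloor\log k\rfloor+1})$, which is even and at most $3\ell\rho_k$. In round $t$, we query the point that has the probe $I\times U$, for the next untested interval $I$, in every subspace with $k\equiv t\pmod{m_k}$ that still has one. The other components are empty. After $9\ell/\gamma$ rounds, the interval containing each target word is known.

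All indices used in round $t$ have the parity of $t$. To check (4), fix $j$. Let $f$ be the number of used indices in $[\ell,j)$. They are congruent modulo $\ell$, so $f\le s_j$. For $d\le f$, the left side of (4) is at most $16\gamma\rho_j$.

The used indices below $\ell$ lie in distinct dyadic ranges. For $d=f+i$ with $i\ge1$, we therefore have $k_d<2^{2-i}\min(j,\ell)$, and so $\rho_{k_d}\le k_d/\ell\le2^{3-i}\rho_j$. The left side of (4) is then at most

$$\gamma\rho_j\,2^{3-i}(2+i)^4\le648\gamma\rho_j.$$

**Second phase.** In each subspace, run binary search for the word inside its interval, and then for the tag. This takes at most $2\ell$ steps, numbered $i=0,\dots,2\ell-1$. At step $i$ the probe has weight at most $\max(\gamma\rho_k2^{-i},1/|W_k|)$, which is at most $\gamma\rho_k2^{-i/4}$ by (5).

We perform step $i$ in all subspaces using $m'_i=2\lceil\ell2^{-i/16}\rceil$ queries, one for each residue class of $k$ modulo $m'_i$. The parity condition holds. Every rank $d$ that occurs satisfies $d\le1+j/m'_i$, so

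$$1+d/s_j\le2+\ell/m'_i\le3\cdot2^{i/16}.$$

The left side of (4) is thus at most $81\gamma\rho_j$. This phase uses $\sum_{i<2\ell}m'_i=O(\ell)$ queries. ■

### A.3 Proof of Lemma 7

For $k<j<K$, we have

$$\frac{\nu(j+1,k+1)}{\nu(j,k)}\ge\frac{\rho_{k+1}}{\rho_k}\ge1+\frac1{k(k+2)},\qquad \frac{\nu(j,k)}{\nu(j+1,k)}\ge1+\frac1{s_k+j-k}.$$

Both right-hand sides are at least $1+K^{-2}$, and $1+K^{-2}>(1+\delta)/(1-\delta)$. Therefore, for $i\ge1$ and $k<j\le K-i$,

$$(1+\delta)\nu(j,k)<(1-\delta)\nu(j+i,k+i), \tag{6}$$

$$(1+\delta)\nu(j+i,k)<(1-\delta)\nu(j,k). \tag{7}$$

We next list the cuts available in each subspace.

- *Waiting.* A focus set has cut at most $1/C_k$, and a probe has cut at most its weight. A queried mask has cut zero. Every other mask obeys Lemma 4, and an unqueried mask of level $j$ exists because fewer than $M$ queries have been made.
- *Active, first form.* Testing the first unknown letter has cut $1/|F|\ge1/C_k$. Every focus set either coincides with such a test on $\mathcal V^k$ or has a smaller cut. A probe fixes the last letter, so its cut is at most $1/C_k$ if $b\ge1$, and at most $1/|F|$ if $b=0$. A mask has cut at most $2\eta\rho_k<1/C_k$.
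- *Active, second form.* Some focus set splits the tags as evenly as possible. Its cut is at least $1/3>1/C_k$, and no set has a larger one.
- *Solved.* Every cut is zero.

Since $a\le s_j$, there is a decoy $x^*$ of level $j$ with a best focus set in every active subspace and a best mask of level $j$ in every waiting subspace. In each active subspace $k$, its cut is at least $1/C_k$ and is the largest in the pool. In each waiting subspace $k$, its cut is at least $(1-\delta)\nu(j,k)$.

We compare each point $x$ with $x^*$. It suffices to match injectively a set of coordinates of $x$ that includes all its nonzero cuts.

1. *$x$ is a shortcut.* Match each active subspace to itself. Match the waiting subspace with the $d$-th largest weight to subspace $j-d$. By (2), the latter comparisons are strict.
2. *$x$ is a decoy of level $j'>j$.* Match every subspace to itself. By (7), the comparisons in waiting subspaces are strict.
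3. *$x$ is a decoy of level $j'<j$.* Match each $k<j'$ to the waiting subspace $k+j-j'$. These comparisons are strict by (6). Match each focus set lying in an active subspace to that subspace. The point $x$ has at most $s_{j'}\le s_{j-1}\le a$ focus sets, so those in waiting subspaces $k\in[j',j)$ can be matched to distinct unused active subspaces $k'$. These matches are valid because $1/C_k\le1/C_{k'}$.

In all three cases $x^*$ dominates $x$. Finally, a decoy of level $j$ has no larger cut than $x^*$ in any subspace. If it is undominated, it has the same cuts as $x^*$, and the list above shows that it acts as claimed. ■

### A.4 Proof of Lemma 8

We condition on the internal randomness of the strategy. Fix $k<K$ and consider the queries made while $k$ is waiting, before we stop. To such a query at level $j$, associate $y=1+(j-k)/s_k$.

We first count the queries with $k<j\le k+d$. Each has at least $s_{j-1}\ge s_k$ active subspaces. Any subspace that is active during one of these queries either lies in $(k,k+d]$ or was active at the first of them. There are thus at most $d+s_{k+d}\le s_k+2d$ such subspaces, each active for at most $\tau_k$ queries. The number of these queries is therefore at most $2\tau_k(1+d/s_k)$.

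Grouping the queries according to $2^i\le y<2^{i+1}$ gives, on every run,

$$\sum y^{-2}\le\sum_{i\ge0}2\tau_k2^{i+1}4^{-i}=8\tau_k .$$

Let $\kappa=1/\log C_k\le1/2$, so that $C_k^\kappa=2$. The cut $q$ of such a query in subspace $k$ satisfies $q\le2\nu(j,k)\le2^{-16}y^{-4}/C_k$. Hence $q^{1-\kappa}\le2^{-8}y^{-2}\cdot2/C_k$, and

$$\sum q^{1-\kappa}\le2^{-8}\cdot\frac{2}{C_k}\cdot8\tau_k=\frac{\kappa\ell}{8}. \tag{8}$$

A query multiplies $|A_k|^{-\kappa}$ by a factor whose conditional mean is $q^{1-\kappa}+(1-q)^{1-\kappa}\le\exp(q^{1-\kappa})$. Thus

$$\big(2^\ell/|A_k|\big)^{\kappa}\exp\Big(-\sum q^{1-\kappa}\Big)$$

is a nonnegative supermartingale starting at $1$. Here the sum runs over the queries so far, and the process is frozen when $k$ stops waiting or we stop the run.

If subspace $k$ causes failure, then by (8) its final value is at least $2^{\kappa\ell/2}\exp(-\kappa\ell/8)\ge\exp(\kappa\ell/5)$. By Markov's inequality, this has probability at most $\exp(-\kappa\ell/5)$. Since $C_k=4$ for $k\ge\ell$, the total probability of failure is at most

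$$\ell\exp\Big(-\frac{\ell}{5\log(\ell+3)}\Big)+K\exp(-\ell/10),$$

which is below $1/4$ for large $\ell$. ■

### A.5 Proof of Theorem 3

Assume first that $K\le2^{\ell/100}$. Let $N_k$ count the queries, before we stop, during which subspace $k$ is active. At level $j$, every active $k$ has $s_k\ge s_j\ge a$, so the numbers $1/s_k$ of the active subspaces sum to at most $1$. The cost is therefore at least $\sum_{k=2}^K\mathbb E[N_k]/s_k$.

Fix a letter position in subspace $k\ge2$. Given the past, its $i$-th test is positive with probability $1/(C_k-i+1)$. By induction, this test is made with probability at most $(C_k-i+1)/C_k$. So, with probability at most $1/2$, one of its first $\lfloor C_k/2\rfloor$ tests is made and is positive. Determining the letter by elimination takes $C_k-1>C_k/2$ tests.

On completion every letter has been determined. By Lemma 8, the position thus receives more than $C_k/2$ tests with probability at least $1/4$. It follows that

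$$\mathbb E[N_k]\ge\frac{D_kC_k}{8}\ge\frac{\ell C_k}{16\log C_k}.$$

Since $C_k/s_k\ge(1+\ell/k)/(1+k/\ell)=\ell/k$, the cost is at least

$$\frac{\ell^2}{16}\sum_{k=2}^K\frac1{k\log C_k}. \tag{9}$$

We have $\ell>L/4$ and $\log C_k\le2\log(2+L/k)$, and the first term of (1) is at most twice the second. Hence (9) is $\Omega(L\cdot R(K,n))$, while $OPT=O(L)$ by Lemma 5.

If $2^{\ell/100}<K\le n$, use the construction with $\lfloor2^{\ell/100}\rfloor$ subspaces and add subspaces with a single hypothesis. The sum in (9) is then $\Omega(\ell)$, and $R(K,n)\le L(1+\ln n)=O(\ell^2)$. The same conclusion follows.

Finally, each subspace has at most $n^3$ masks, focus sets and probes in total, so the pool has at most $n^{3K}$ points. ■

### A.6 Proof of Lemma 9

Draw $H$ and $H'$ independently from the posterior $\mu=\prod_k\mu^k$, and run the optimal tree on $H$. The targets that reach a node $v$ form a product set $S_v=\prod_kS_v^k$. Suppose $\mu(S_v)>0$, and let the query $x_v$ split $S_v^k$ into parts of $\mu^k$-mass $z_+$ and $z_-$.

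Consider the event that $H$ reaches $v$ and that $x_v$ is the first query on its path where $h^k$ and $h'^k$ disagree. Its probability is

$$\mu(S_v)\,\frac{2z_+z_-}{z_++z_-}\le\mu(S_v)\,g^k_{x_v},$$

because the fraction is non-decreasing in each argument and $z_\pm\le p^k_{x_v,\pm}$.

Now sum over the internal nodes in the first $\lfloor r\rfloor$ levels. The left sides add up to at least $\mathbb P(Q\le r,\ h'^k\ne h^k)\ge\beta_re_k$, and $\sum_v\mu(S_v)\le r$. Multiplying by $\omega_k$ and summing over $k$ proves the lemma. ■

### A.7 Proof of Lemma 10

Let $T$ be the number of queries made by the strategy. Set $r_i=2^i\,OPT$, $t_0=0$, $t_{i+1}=t_i+\lceil4Br_i\rceil$, and $u_i=\mathbb P(T>t_i)$.

For $t_i\le t<t_{i+1}$, query $t+1$ contributes an expected decrease of at least

$$\frac{\mathbb P(T>t,\ Q\le r_i)}{r_i}\ge\frac{u_{i+1}-\mathbb P(Q>r_i)}{r_i}.$$

The expected decrease over all these queries is at most $Bu_i$. Hence $u_{i+1}\le u_i/4+\mathbb P(Q>r_i)$.

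The sum $X=\sum_ir_iu_i$ is finite because the pool is finite. Also, $\sum_ir_i\mathbb P(Q>r_i)\le2\,\mathbb E[Q]$. Thus $X\le OPT+X/2+4\,OPT$, so $X\le10\,OPT$. We conclude that

$$\mathbb E[T]\le\sum_i(t_{i+1}-t_i)u_i\le5BX\le50B\cdot OPT.\qquad■$$

### A.8 Proof of Theorem 11

Write $g_x=\sum_kg^k_x$ and $E=\sum_ke_k$, and fix $r\ge OPT$. The greedy strategy maximizes $\sum_k-\ln(1-g_x^k)$, and $z\le-\ln(1-z)\le2z$ on $[0,1/2]$. By Lemma 9, the point $x$ selected by either strategy satisfies

$$g_x\ge\frac{\beta_rE}{2r}. \tag{10}$$

Let $\Phi\le KL$ be the sum of the entropies of the posteriors. The query decreases $\Phi$ in expectation by $\Delta=\sum_kh_2(q_x^k)\ge g_x$, where $h_2$ is the binary entropy function. We will use the fact that a concave function $f$ satisfies $f(z)-f(z')\ge f'(z)(z-z')$, with $f'$ the left derivative.

**Uniform priors.** The function $\phi(z)=z\log(2+1/z)$, with $\phi(0)=0$, is increasing. Hence $R(K,n)=\sum_k1/\phi(k/L)$ increases with $n$, and we may take $n$ to be the largest class size. Then $OPT\ge L$, because fixing the targets in the other subspaces turns any strategy into a binary decision tree for that class.

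Let $a$ be the number of unsolved subspaces and let $z=\sum_kq^k_x$. We have $E\ge a/2$, so (10) gives $z\ge a\beta_r/(8r)$. Each nonzero cut satisfies

$$\log(1/q_x^k)\ge\max(1,\log(1/z))\ge\tfrac12\log(2+1/z).$$

Put $\lambda(a)=a\log(2+L/a)$, which increases with $a$. Using $r\ge L$, we obtain

$$\Delta\ge\tfrac12\phi(z)\ge\tfrac12\phi\Big(\frac{a\beta_r}{8r}\Big)\ge\frac{\beta_r}{16r}\,\lambda(a).$$

Now define

$$\Psi=16\int_0^\Phi\frac{dt}{\lambda(\lceil t/L\rceil)}.$$

This is concave in $\Phi$. Since $\Phi\le aL$, its left derivative is at least $16/\lambda(a)$, so its expected decrease is at least $\beta_r/r$. Its values lie in $[0,16R(K,n)]$, and Lemma 10 gives the bound $800R(K,n)\cdot OPT$.

**Arbitrary priors.** Each $e_k$ is either zero or at least $1/n$. By Fano's inequality, the entropy of $\mu^k$ is at most $h_2(e_k)+e_kL\le4Le_k$. Thus $\Phi\le4LE$.

Let $G=\sum_k\big(1-\sum_h\mu^k(h)^2\big)$, so that $G\le\min(K,2E)$. Define

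$$\Psi=16L\ln(1+\Phi/L)+24\ln(1+nG).$$

Both terms are concave in the posteriors, so neither increases in expectation.

If $E\ge1/4$, the derivative of the first term in $\Phi$ is $16L/(L+\Phi)\ge2/E$. That term decreases in expectation by at least $2g_x/E$.

If $E<1/4$, the likeliest hypothesis in each subspace has mass above $3/4$ and lies on the majority side of $x$. The expected increase of $\sum_h\mu^k(h)^2$ is then at least $(3/4)^2q^k_x/(1-q^k_x)\ge g^k_x/4$. The derivative of the second term in $G$ is $24/(1/n+G)\ge8/E$, so that term decreases in expectation by at least $2g_x/E$.

In both cases, (10) gives an expected decrease of at least $\beta_r/r$. Lemma 10 applies with $B=16L\ln(1+K)+24\ln(1+nK)=O(L\log2K)$. ■

### A.9 Proof of Theorem 13

Let $\Gamma=2+L/K$ and $\omega_k=\pi^k(\mathcal V^k)^\theta$. Let $Y$ be the sum of $\omega_k$ over the unsolved subspaces, so that $n^{-\theta}\le Y\le K$ before termination. Fix $r\ge OPT\ge L$. By Lemma 9, the selected point satisfies $\sum_k\omega_kq^k_x\ge\beta_rY/(4r)$.

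A cut $q$ multiplies $\omega_k$ in expectation by $q^{1+\theta}+(1-q)^{1+\theta}\le1-q(1-q^\theta)$. With $\Phi$ as in Appendix A.8, define

$$\Psi=32\ln(1+n^\theta Y)+\mathbb 1(\Gamma>4)\,\frac{\sqrt\Gamma\,\Phi}{L}.$$

Neither term increases in expectation.

If every cut is at most $\Gamma^{-1/2}$, then $1-q^\theta\ge1-2^{-1/2}>1/4$ for each cut $q$. So $Y$ decreases in expectation by at least $\beta_rY/(16r)$. The first term has derivative at least $16/Y$, and it decreases in expectation by at least $\beta_r/r$.

Otherwise some cut exceeds $\Gamma^{-1/2}$, which forces $\Gamma>4$. Then $\Phi$ decreases in expectation by at least $\Gamma^{-1/2}$, and the second term by at least $1/L\ge\beta_r/r$.

The first term is $O(\theta L+\log2K)$. When $\Gamma>4$, the second is at most $K\sqrt\Gamma\le2L/\sqrt\Gamma=O(\theta L)$. Lemma 10 gives the stated cost.

For the last claim, $\log(2+L/k)\le(1+\log(K/k))\log\Gamma$ implies $R(K,n)=\Omega(\theta L\log\log K)$. Also, $R(K,n)\ge L\ln K/\log(2+L)$. When $K\to\infty$ with $K\le n$, we have $L\to\infty$, so both $\theta L$ and $\log2K$ are $o(R(K,n))$. ■
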